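# A Short Proof of the Sample Error Bound for Regression with Iterated Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Lv bounded the sample error of regularized least squares regression with an iterated kernel. We give a short, self-contained proof of their theorem. Its probabilistic part is one elementary exponential moment estimate, used with both signs, and no concentration inequality is quoted. The proof gives smaller constants and removes the condition on the sample size. The printed statement relies on an incorrect operator identity and a tacit normalization. We recover it exactly when these hold, prove the corrected statement in general, and show by examples that the printed statement can otherwise fail.

## 1. Introduction

The accuracy of a kernel method depends on how well its kernel matches the target function, and unlabeled data can help to improve the match. Zhang and Lv [1] start from a rough kernel and repeatedly compose it with itself over the input distribution. More general transformations of the spectrum were later studied by Zhai et al. [2].

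The main result of [1], Theorem 6 there, bounds the sample error of the resulting least squares learner. Its proof follows Wu et al. [3]. It uses Bernstein's inequality for one part of the error and a uniform inequality for relative deviations for the other. It then estimates the root of an auxiliary equation and imposes a lower bound on the sample size.

More direct methods are known for related problems, and our argument descends from them. Barron [4] combined a linearized Bernstein inequality for the excess square loss with a union bound. Balázs et al. [5] derive risk bounds from a covering number and an exponential moment condition, which is the lower-tail half of the estimate used below. Bounding such a moment by a quadratic majorant of the exponential at a fixed parameter is also a known device; see Beygelzimer et al. [6]. The operator formula for the regularization function is classical [7].

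In this paper we reduce both parts of the sample error to a single lemma about one fixed bounded function. The lemma is proved by completing a square, and its constant is small enough to give the theorem of [1] at every sample size.

Section 2 describes the algorithm. Section 3 states the theorem and compares it with earlier work, and Section 4 proves it. Section 5, which is not needed for the proof, justifies the corrections to the printed statement, and Section 6 concludes. The Appendix contains basic operator facts and the proof of a corollary.

## 2. The Algorithm

Let $X$ be a compact metric space and let $\rho$ be a probability measure on $X\times[-M,M]$, where $M>0$. Its marginal on $X$ is $\rho_X$, and its regression function is $f_\rho(x)=\mathbb E(y\mid x)\in[-M,M]$. We write $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the norm and inner product of $L^2_{\rho_X}$. A Mercer kernel $K$ has a reproducing kernel Hilbert space $\mathscr H_K$ and an integral operator

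$$L_Kv(x)=\int_XK(x,t)v(t)\,d\rho_X(t).$$

Fix a Mercer kernel $K^0$, and put $L=L_{K^0}$ and $\kappa=\sup_x\sqrt{K^0(x,x)}$. The theorem of [1] concerns the population iteration

$$K^{k+1}(x,x')=\int_XK^k(x,t)K^k(x',t)\,d\rho_X(t).\tag{1}$$

Each step squares the operator, so $L_{K^N}=L^{2^N}$. In [1, (51)] this is taken to be $L^{2N}$, and the two exponents agree only for $N=1,2$.

To cover both, we fix integers $N\ge1$ and $q\ge2N$ and let $K$ be the $q$-fold composition of $K^0$. Then $L_K=L^q$ (see the Appendix). The choice $q=2N$ is the kernel with which [1] calculates, and $q=2^N$ is the kernel $K^N$ of (1).

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from $\rho$. As in [1, (5)], the learner is trained on the first $l$ points. We allow any $1\le l\le m$ and $0<\lambda\le1$, and set

$$f_{\mathbf z}=\arg\min_{f\in\mathscr H_K}\Big\{\frac1l\sum_{i=1}^l(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{2}$$

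Its population counterpart is the regularization function

$$f_\lambda=\arg\min_{f\in\mathscr H_K}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\big\}.\tag{3}$$

## 3. Main Results

Write $\mathscr E(f)=\mathbb E(f(x)-y)^2$ and $\mathscr E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2$. The corresponding excess errors are

$$R(f)=\mathscr E(f)-\mathscr E(f_\rho)=\|f-f_\rho\|_\rho^2,\qquad R_{\mathbf z}(f)=\mathscr E_{\mathbf z}(f)-\mathscr E_{\mathbf z}(f_\rho).$$

**Definition 1.** Let $\pi_Mf=\max\{-M,\min\{f,M\}\}$. The *sample error* is

$$\mathcal S(\mathbf z,\lambda)=\mathscr E(\pi_Mf_{\mathbf z})-\mathscr E_{\mathbf z}(\pi_Mf_{\mathbf z})+\mathscr E_{\mathbf z}(f_\lambda)-\mathscr E(f_\lambda).$$

Let $\mathcal N(\eta)$ be the least number of closed balls of radius $\eta$ in $(C(X),\|\cdot\|_\infty)$ that cover the unit ball of $\mathscr H_K$. The capacity condition of [1] is the following.

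**Assumption 2.** There are $s>0$ and $C_N>0$ such that $\log\mathcal N(\eta)\le C_N\eta^{-s}$ for all $\eta>0$.

For a target with $L^{-r}f_\rho\in L^2_{\rho_X}$ we use the abbreviations

$$G=\|L^{-r}f_\rho\|_\rho,\qquad B_0=\kappa^N\lambda^{\min\{(r-N)/(2N),\,0\}}G,\qquad \theta=\Big(\frac{C_N}{m\lambda^{s/2}}\Big)^{1/(1+s)}.$$

With $\omega=\max\{1,\|L\|\}$ and $t_+=\max\{t,0\}$, we also put

$$A=\omega^{(r-q)_+}\lambda^{\min\{r/q,\,1\}}G,\qquad B=\omega^{(r-N/2)_+}B_0.$$

**Theorem 3.** *Suppose that Assumption 2 holds and that $L^{-r}f_\rho\in L^2_{\rho_X}$ for some $r>0$. For every $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathcal S(\mathbf z,\lambda)\le\frac{(2B^2+14M^2)\log(2/\delta)}m+\frac12A^2+\frac12R(\pi_Mf_{\mathbf z})+14M^2\theta.\tag{4}$$

*In particular, if $q=2N$ and $\|L\|\le1$, then with the same probability*

$$\begin{aligned}\mathcal S(\mathbf z,\lambda)\le{}&\frac{7(B_0+3M)^2\log(2/\delta)}{3m}+\frac12\lambda^{\min\{r/N,\,2\}}G^2+\frac12R(\pi_Mf_{\mathbf z})\\&+\tilde c\,M^{s/(1+s)}\lambda^{-s/(2(1+s))}m^{-1/(1+s)},\end{aligned}\tag{5}$$

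*where $\tilde c=(1360\,C_N16^sM^{2+s})^{1/(1+s)}$.*

Inequality (5) is the conclusion of [1, Theorem 6], where it is asserted for

$$m>\big(1360\log(1/\delta)/\tilde c\big)^{(1+s)/s}.\tag{6}$$

The brackets in $\frac12(\mathscr E(\pi_Mf_{\mathbf z})-\mathscr E(f_\rho))$ are missing in print, but the derivation from [1, (38)] shows that they are intended.

The proof in [1] uses both conditions under which we state (5). The first is its identity (51). The second enters tacitly in its estimates (53) and (54), and holds whenever $\kappa\le1$. Section 5 shows that neither can be dropped from (5). The bound (4) needs neither, so it applies to the iteration (1) for every $N$ and every initial kernel.

The rate in [1, Corollary 7] is the case $q=2N$ of the next statement.

**Corollary 4.** *Under the hypotheses of (4), let $q/2<r<q$ and $\lambda=m^{-2q/(4r(1+s)+sq)}$. With probability at least $1-\delta$,*

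$$\mathcal S(\mathbf z,\lambda)-\tfrac12R(\pi_Mf_{\mathbf z})\le C\log(2/\delta)\,m^{-4r/(4r(1+s)+sq)},$$

*where $C$ is independent of $m$ and $\delta$.*

We know of no published proof of the theorem other than that of [1], so we compare our proof with the general methods that could be adapted to it.

- The oracle inequality for clipped learners in [8, Theorem 7.20] rests on Talagrand's inequality. Its lighter counterpart in [9] uses a Bernstein-type inequality and peeling.
- Barron [4] uses a form of Bernstein's inequality and treats countable classes with a common bound. Here the bound on $f_\lambda$ may be much larger than $M$ and must stay out of the capacity term.
- In [5], the moment condition for the square loss is verified through Bernstein's lemma and bounds on all higher moments. Control of the comparison function is a separate hypothesis.

These results serve more general purposes, and some give faster rates. For the present theorem, all of their concentration tools can be replaced by Lemma 5 below.

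## 4. Error Analysis

The terms involving $f_\rho$ cancel in the sum

$$\mathcal S(\mathbf z,\lambda)=\big[R_{\mathbf z}(f_\lambda)-R(f_\lambda)\big]+\big[R(\pi_Mf_{\mathbf z})-R_{\mathbf z}(\pi_Mf_{\mathbf z})\big]=:\mathcal S_1+\mathcal S_2.$$

The two parts correspond to the two signs in the following lemma.

**Lemma 5.** *Let $f$ be a fixed measurable function with $|f|\le b$, and put $c=2b^2+6M^2$. For either sign and every $t>0$, with probability at least $1-e^{-t}$,*

$$\pm\big(R_{\mathbf z}(f)-R(f)\big)\le\frac12R(f)+\frac{ct}m.$$

*Proof.* Let $\xi=(f-y)^2-(f_\rho-y)^2=(f-f_\rho)(f+f_\rho-2y)$, with the functions evaluated at $x$. Its mean is $R=R(f)$ and its sample mean is $R_{\mathbf z}=R_{\mathbf z}(f)$. Both squares lie in $[0,c]$, so $|\xi|\le c$. Since $\mathbb E(y\mid x)=f_\rho$,

$$\mathbb E\big[(f+f_\rho-2y)^2\mid x\big]=\tfrac43f^2-\tfrac13(f+3f_\rho)^2+4\,\mathbb E(y^2\mid x)\le\tfrac23c.$$

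Hence $\mathbb E\xi^2\le\frac23cR$. For $|u|\le1$ the power series gives $e^u\le1+u+\frac34u^2$, because $e-2<\frac34$. Therefore

$$\mathbb Ee^{\pm\xi/c}\le1\pm\frac Rc+\frac R{2c}\le\exp\Big(\frac{\pm R+R/2}c\Big).$$

By independence, $\exp\{\frac mc(\pm(R_{\mathbf z}-R)-\frac12R)\}$ has mean at most $1$. By Markov's inequality it exceeds $e^t$ with probability at most $e^{-t}$. □

The lemma applies to $\mathcal S_1$ as it stands. For $\mathcal S_2$ we apply it to the centers of a cover.

**Proposition 6.** *Under Assumption 2, for every $t>0$, with probability at least $1-e^{-t}$,*

$$\mathcal S_2\le\frac12R(\pi_Mf_{\mathbf z})+\frac{8M^2t}m+14M^2\theta.$$

*Proof.* Comparison with $f=0$ in (2) gives $\|f_{\mathbf z}\|_K\le M/\sqrt\lambda$. The ball of this radius in $\mathscr H_K$ has a fixed cover by $J$ uniform balls of radius $M\theta$, where

$$\log J\le C_N(\theta\sqrt\lambda)^{-s}=m\theta.$$

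Apply $\pi_M$ to the centers and call the results $f_1,\dots,f_J$. Use Lemma 5 for each of them, with the minus sign, $b=M$, and $t+m\theta$ in place of $t$. Outside an event of probability at most $Je^{-t-m\theta}\le e^{-t}$,

$$\tfrac12R(f_j)-R_{\mathbf z}(f_j)\le8M^2(t/m+\theta)\quad\text{for all }j.$$

Since $\pi_M$ is a contraction, some $f_j$ is uniformly within $M\theta$ of $\pi_Mf_{\mathbf z}$. The map $v\mapsto(v-y)^2$ is $4M$-Lipschitz on $[-M,M]$. Replacing $f_j$ by $\pi_Mf_{\mathbf z}$ therefore increases the left side by at most $\frac32\cdot4M^2\theta=6M^2\theta$, which gives the claim. □

It remains to bound the size and the error of $f_\lambda$.

**Lemma 7.** *If $L^{-r}f_\rho\in L^2_{\rho_X}$, then $\|f_\lambda-f_\rho\|_\rho\le A$ and $\|f_\lambda\|_\infty\le B$.*

*Proof.* Put $u=(L^q+\lambda I)^{-1}f_\rho$. By (A.1), for all $f\in\mathscr H_K$,

$$\langle L_Ku-f_\rho,f\rangle_\rho+\lambda\langle L_Ku,f\rangle_K=\langle L^qu-f_\rho+\lambda u,f\rangle_\rho=0.$$

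This is the optimality condition for the strictly convex problem (3). Thus $f_\lambda=L^qu$ and $f_\rho-f_\lambda=\lambda u$.

For $p>0$ and $0\le\sigma\le\omega$ we have

$$\frac{\sigma^p}{\sigma^q+\lambda}\le\omega^{(p-q)_+}\lambda^{\min\{p/q-1,\,0\}}.\tag{7}$$

Indeed, if $p\le q$ then $\sigma^p\lambda^{1-p/q}\le\max\{\sigma^q,\lambda\}$, and if $p>q$ the left side is at most $\sigma^{p-q}$. By the spectral theorem, the right side of (7) bounds the norm of $L^p(L^q+\lambda I)^{-1}$.

Taking $p=r$ gives $\lambda\|u\|_\rho\le A$. Using (A.2) and then $p=q+r-N/2$ gives

$$\|f_\lambda\|_\infty\le\kappa\|L^{q-1/2}u\|_\rho\le\kappa^N\|L^{q-N/2}u\|_\rho\le\kappa^N\omega^{(r-N/2)_+}\lambda^{\min\{(r-N/2)/q,\,0\}}G.$$

The last expression is at most $B$, because $q\ge2N$ and $\lambda\le1$. □

*Proof of Theorem 3.* Let $t=\log(2/\delta)$. Lemma 5 with the plus sign and Lemma 7 show that, with probability at least $1-\delta/2$,

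$$\mathcal S_1\le\tfrac12A^2+(2B^2+6M^2)\,t/m.$$

Adding the bound of Proposition 6 proves (4).

If $q=2N$ and $\omega=1$, then $B=B_0$ and $A^2=\lambda^{\min\{r/N,2\}}G^2$. Also $2B^2+14M^2\le\frac73(B+3M)^2$, and the last term of (5) equals $(1360\cdot16^s)^{1/(1+s)}M^2\theta\ge16M^2\theta$. Hence (4) implies (5). □

## 5. Examples

We show that (5) can fail, even under (6), if either of its two conditions is dropped. Condition (6) may be ignored in doing so. Multiplying the labels and $M$ by a constant $T$ multiplies both sides of (5) by $T^2$, and (6) holds once $T$ is large.

### 5.1. A One-Point Model

Let $X$ be a single point, $M=1$, $l=1$ and $K^0=a>0$. Functions are then numbers, with $L=a$ and $\|f\|_K^2=f^2/a^q$. Writing $\gamma=a^q/(a^q+\lambda)$, we have $f_{\mathbf z}=\gamma y_1$ and $f_\lambda=\gamma f_\rho$.

Let $y$ equal $w\in(0,1)$ with probability $\gamma$, and each of $\pm1$ with probability $(1-\gamma)/2$. Then $f_\rho=\gamma w$. On the event $y_1=w$,

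$$R(\pi_Mf_{\mathbf z})=0,\qquad\mathcal S(\mathbf z,\lambda)=2\gamma(1-\gamma)w\Big(\frac1m\sum_{i=1}^my_i-f_\rho\Big).$$

Let $m\to\infty$ with $\gamma\in[\frac12,1)$ fixed, allowing $a$, $\lambda$ and $w$ to vary. The labels are bounded and have variance at least $1-\gamma$, so the central limit theorem for triangular arrays applies to $y_2,\dots,y_m$. A standard normal variable exceeds $1$ with probability greater than $0.15$. Hence, for large $m$, with probability greater than $\delta:=1/20$,

$$R(\pi_Mf_{\mathbf z})=0\quad\text{and}\quad\mathcal S(\mathbf z,\lambda)\ge2\gamma(1-\gamma)^{3/2}\,w\,m^{-1/2}.\tag{8}$$

Here $\mathcal N(\eta)=\lceil a^{q/2}/\eta\rceil$. For $0<s\le1$ and $v>0$ we have $s\log(1+v)\le\log(1+v^s)\le v^s$. So Assumption 2 holds with $C_N=a^{qs/2}/s$. Since $a^q/\lambda$ is fixed, the last term of (5) is $O(m^{-1/(1+s)})$ for each such $s$.

### 5.2. The Exponent of $\lambda$

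Let $0<r<q$ and $\varepsilon>0$. Consider (5) with second term $\frac12\lambda^{2r/q+\varepsilon}G^2$. Choose

$$\lambda=m^{-1/(4+\varepsilon)},\qquad a=\lambda^{1/q},\qquad w=\lambda^2.$$

Then $\gamma=\frac12$, $\kappa\le1$ and $G\le\lambda^{2-r/q}$. It follows that $B_0\le\lambda^{-1/2}G\le1$ and $\lambda^{2r/q+\varepsilon}G^2\le1/m$.

On the event (8), the proposed upper bound is thus $O(m^{-1/(1+s)})$. The sample error is at least a constant times $m^{-1/2-2/(4+\varepsilon)}$. Since $\frac12+\frac2{4+\varepsilon}<1$, the bound fails for small fixed $s$ and large $m$.

So the exponent $2r/q$ in (4) cannot be increased. For the iteration (1) with $N\ge3$, the printed exponent $\min\{r/N,2\}$ is therefore too large for every $r<2^N$. For $r\ge2^N$ it agrees with ours.

### 5.3. The Normalization

For any $N$ and $q$, take $a=2$, $\lambda=1$, $w=s=\frac12$ and $r=m$. Then $G\le2^{-m}$. On the event (8) the right side of (5) is $O(m^{-2/3})$, whereas the sample error is at least a constant times $m^{-1/2}$. Hence (5) can fail when $\|L\|>1$.

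## 6. Conclusions and Discussions

The sample error bound of Zhang and Lv follows from one exponential moment estimate, one cover and the scalar inequality (7). The only property of the learner that we used is $\|f_{\mathbf z}\|_K\le M/\sqrt\lambda$, so the bound holds simultaneously for all learners in that ball. As in [1], the analysis concerns the population kernel and does not include the error of estimating it from unlabeled data.

The examples take $l=1$, which the algorithm of [1] permits. They also contradict the approximation estimate [1, Lemma 12], which does not involve $l$. We do not decide whether some other argument could preserve the printed exponent for $N\ge3$ in the special case $l=m$.

## Appendix

*Integral operators.* Let $K$ be any Mercer kernel and let $v\in L^2_{\rho_X}$. The integral $L_Kv=\int K(\cdot,t)v(t)\,d\rho_X(t)$ converges in $\mathscr H_K$, and the reproducing property gives

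$$\langle L_Kv,f\rangle_K=\langle v,f\rangle_\rho\qquad(f\in\mathscr H_K).\tag{A.1}$$

In particular, $L$ is positive and self-adjoint on $L^2_{\rho_X}$, and $\|Lv\|_{K^0}=\|L^{1/2}v\|_\rho$. Since $\|f\|_\infty\le\kappa\|f\|_{K^0}$, we obtain

$$\|Lv\|_\infty\le\kappa\|L^{1/2}v\|_\rho,\qquad\|L\|\le\kappa^2.\tag{A.2}$$

The second inequality follows from the first, which gives $\|L\|\le\kappa\|L\|^{1/2}$.

For $q\ge2$, the $q$-fold composition of $K^0$ is

$$K(x,x')=\big\langle K^0(x,\cdot),\,L^{q-2}K^0(x',\cdot)\big\rangle_\rho.$$

It is continuous, symmetric and positive semidefinite. Fubini's theorem shows that $L_Kv=L^qv$ at every point of $X$, and that each step of (1) doubles the number of factors.

*Proof of Corollary 4.* Since $r>q/2\ge N$, the number $B$ does not depend on $\lambda$. Since $r<q$, we have $A^2=\lambda^{2r/q}G^2$. For the stated $\lambda$, both $A^2$ and $\theta$ are constant multiples of $m^{-4r/(4r(1+s)+sq)}$, and this quantity is at least $1/m$. The claim follows from (4) and $\log(2/\delta)\ge\log2$. □

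## References

[1] C. Zhang and S. Lv, "An efficient kernel learning algorithm for semisupervised regression problems," *Mathematical Problems in Engineering*, vol. 2015, Article ID 451947, 2015.

[2] R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan, and P. Ravikumar, "Spectrally transformed kernel regression," in *Proceedings of ICLR*, 2024, arXiv:2402.00645.

[3] Q. Wu, Y. Ying, and D.-X. Zhou, "Learning rates of least-square regularized regression," *Foundations of Computational Mathematics*, vol. 6, no. 2, pp. 171–192, 2006.

[4] A. R. Barron, "Complexity regularization with application to artificial neural networks," in *Nonparametric Functional Estimation and Related Topics*, G. Roussas, Ed., pp. 561–576, Kluwer, 1991.

[5] G. Balázs, A. György, and C. Szepesvári, "Chaining bounds for empirical risk minimization," arXiv:1609.01872, 2016.

[6] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire, "Contextual bandit algorithms with supervised learning guarantees," in *Proceedings of AISTATS*, 2011.

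[7] F. Cucker and D.-X. Zhou, *Learning Theory: An Approximation Theory Viewpoint*, Cambridge University Press, 2007.

[8] I. Steinwart and A. Christmann, *Support Vector Machines*, Springer, 2008.

[9] H. Hang, Y. Feng, I. Steinwart, and J. A. K. Suykens, "Learning theory estimates with observations from general stationary stochastic processes," arXiv:1605.02887, 2016.
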